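# Minimal L2-Consistent Data-Transmission Is Undecidable over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant plant whose sensors and actuators communicate through a linear encoder and a linear decoder at predetermined times. We ask how many real-valued messages are needed to meet a bound on the L2 gain. Over an infinite horizon, we prove that no algorithm decides whether a given average number of messages suffices, even for stable plants with rational data and order bounded by an absolute constant. Over a finite horizon written in unary, the question is complete for the existential theory of the reals. For a given message budget, approximating the best gain within any prescribed factor is PSPACE-hard over an infinite horizon and NP-hard over a finite one. We also give a plant whose optimal rate is transcendental, so that no periodic schedule is optimal. On the positive side, whenever the gain bound is achievable for a plant with $n_x$ states, some controller of period $T$ comes within $n_x/T$ of the optimal rate, and this rate can be computed to any accuracy.

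## I. INTRODUCTION

When a feedback loop is closed over a network, the designer chooses both when to transmit and what to transmit. Aspeel, Bako and Ozay [1] study this joint choice under an L2-gain constraint. They reduce the finite-horizon problem to a rank minimization, which they treat heuristically. Both [1] and its predecessor [2] leave the infinite horizon open.

This work asks whether the problem admits an exact algorithm, and whether periodic transmission is optimal in the long run. We show that an optimal encoder can be forced to simulate an arbitrary computation, although the plant is linear and time-invariant.

#### 1) Related works

L2-consistent transmission was introduced in [3], where each transmission carries the whole state. For that architecture, Antunes and Hespanha show that evenly spaced sampling is optimal among periodic schedules [4]. They also show that event triggering cannot strictly improve both its gain and its rate [5]. The encoder-decoder architecture comes from [6], [2].

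The papers [1], [2] motivate their heuristics by the NP-hardness of general rank minimization, which is in fact $\exists\mathbb R$-complete [7]. This does not determine the complexity of the special instances that arise from a time-invariant plant and one norm bound.

Our results have analogues for other problems. In Kalman filtering, periodic sensor schedules approach the optimal cost [8], and Sturmian schedules occur [9]. For the joint spectral radius, the threshold question is undecidable [10], and periodic products need not be optimal [11]. Computability obstructions to control over noisy channels are studied in [12], whereas our channel is noiseless.

We borrow four ideas: interpolation in nest algebras [13], the use of Hooper's theorem [14] with Cantor-coded stacks [15], side information from index coding [16], and completion of squares in dynamic games [17].

#### 2) Contributions

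All results concern the linear, time-triggered controllers of [1].

The first contribution is that the infinite-horizon problem is undecidable in bounded dimension (Theorem 1). The same construction makes the finite-horizon problem $\exists\mathbb R$-complete (Theorem 2).

The second is that, for plants of unrestricted order, a tolerance on the gain does not make either problem tractable. They remain PSPACE-hard and NP-hard, respectively, when the gain bound may be exceeded by any prescribed factor (Theorem 3).

The third concerns periodic schedules. All of them can be strictly suboptimal (Theorem 4), but they approach the optimal rate whenever it is finite (Theorem 5).

#### 3) Notation

The Euclidean norm is $|\cdot|$. A signal of length $T$ has samples $w_0,\dots,w_{T-1}$, and samples with negative index are zero. For a space $\mathcal N$ of signals, $\mathcal N_T$ is the space of their truncations to length $T$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations.

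## II. PROBLEM STATEMENT

A *plant* consists of the dynamics
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_t\in\mathbb R^{n_x},\ w_t\in\mathbb R^{n_w},\tag{1}$$
and weights $Q,R\succeq0$. All data are rational. A *controller* has transmission times $t_1\le t_2\le\cdots$, finitely many at each instant, and real coefficients:
$$m_j=\sum_{\tau\le t_j}e_{(j,\tau)}^\top x_\tau\in\mathbb R,\qquad u_t=\sum_{j:\,t_j\le t}d_{(t,j)}m_j.\tag{2}$$
It *has gain $\gamma$ on the horizon $T$* if, for all $x_0$ and $w$,
$$\sum_{t=0}^{T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\le\gamma^2\Big(|x_0|^2+\sum_{t=0}^{T-1}|w_t|^2\Big).\tag{3}$$
This is the operator-norm constraint of [1], which counts $x_0$ as a disturbance. The controller *has gain $\gamma$* if (3) holds for all $T$. Its *rate* is $\limsup_{T\to\infty}\#\{j:t_j<T\}/T$.

**Problem 1** ([1]). Find the least number $r_T(\gamma)$ of messages of a controller with gain $\gamma$ on the horizon $T$.

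**Problem 2.** Find the infimum $\rho(\gamma)$ of the rates of controllers with gain $\gamma$.

Restricting a controller to finite horizons shows that $\rho(\gamma)\ge\limsup_T r_T(\gamma)/T$.

## III. EQUIVALENCE WITH A SUBSPACE PROBLEM

In this section, we describe an encoder by the disturbances for which all its messages vanish. We then show that a plant can impose any sliding quadratic inequality on these disturbances.

### A. Silent subspaces

A *filter* is a map $(Xw)_t=\sum_{j=0}^hX_jw_{t-j}$ with rational matrices. Let $\Pi(X)$ be the plant with state $x=(\xi,\zeta)$, dynamics
$$\xi_{t+1}=(w_t,\ \text{first $h$ blocks of }\xi_t),\qquad \zeta_{t+1}=C\xi_t+u_t,\qquad C=[X_0\ \cdots\ X_h],$$
and stage cost $|\zeta_t|^2$. Its matrix $A$ is nilpotent. If $x_0=0$, then $\zeta_{t+2}=(Xw)_t+u_{t+1}$.

**Definition 1.** A linear space of signals is *$\gamma$-silent* if, for all its elements and at all times,
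$$q_t(w):=\sum_{\tau=0}^t\big(\gamma^2|w_\tau|^2-|(Xw)_\tau|^2\big)\ge0.$$
Let $\sigma_T(\gamma)$ be the largest dimension of a $\gamma$-silent space of signals of length $T$.

**Lemma 1.** For $\Pi(X)$ and $\gamma\ge1$,
$$n_wT-\sigma_T(\gamma)\le r_{T+1}(\gamma)\le n_wT-\sigma_T(\gamma)+n_x.$$
If $\mathcal N$ is a $\gamma$-silent space of infinite signals, then some controller with gain $\gamma$ sends, for every $T$, exactly $n_x+n_wT-\dim\mathcal N_T$ messages at times $\le T$.

*Proof.* Take a controller with gain $\gamma$ on the horizon $T+1$ and $r$ messages. Set $x_0=0$ and $w_T=0$. The signals of length $T$ for which all messages vanish form a space of codimension at most $r$.

Take such a signal and replace its samples after a time $t<T$ by zero. The states $x_0,\dots,x_{t+1}$ do not change, so $u_0=\dots=u_{t+1}=0$. Hence $\zeta_{\tau+2}=(Xw)_\tau$ for $\tau\le t$, and (3) gives $q_t(w)\ge0$. This proves the lower bound.

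The converse is an instance of nest-algebra interpolation [13], which we prove directly. Let $\mathcal N$ be silent, of finite or infinite length. On $\mathcal N$, write $q_t(w)=|H_tw|^2$, where $H_t$ is linear with finite-dimensional range and $H_{-1}=0$. Then
$$(H_{t-1}w,\gamma w_t)\mapsto(H_tw,(Xw)_t),\qquad w\in\mathcal N,$$
preserves norms and is therefore a well-defined linear isometry. Extend it by zero on the orthogonal complement to a contraction $U_t$. For an arbitrary signal $w$, define
$$(\chi_t,(\Delta w)_t)=U_t(\chi_{t-1},\gamma w_t),\qquad \chi_{-1}=0.$$
The map $\Delta$ is causal, agrees with $X$ on $\mathcal N$, and satisfies $\sum_{\tau\le t}|(\Delta w)_\tau|^2\le\gamma^2\sum_{\tau\le t}|w_\tau|^2$.

Put $Y=X-\Delta$. Each component of $(Yw)_t$ belongs to the annihilator of $\mathcal N_{t+1}$, and these annihilators are nested. The encoder sends $x_0$ at time $0$. At time $t+1$, it reads $w_t$ from the state and completes the functionals of $w$ already sent to a basis of this annihilator.

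The decoder applies $u_t=-C\xi^0_t-(Yw)_{t-1}$, where $\xi^0$ is the free response from $\xi_0$. Then $\zeta_1=0$ and $\zeta_{t+2}=(\Delta w)_t$, so (3) holds with the stated number of messages. ∎

### B. Sliding quadratic inequalities

Let $F$ be a rational quadratic form on $(\mathbb R^d)^h$, of any signature, and write $F_t(v)=F(v_t,\dots,v_{t-h+1})$. Call a linear space of signals *$F$-nonnegative* if every $F_t$ is nonnegative on it.

**Lemma 2.** One can compute a filter with $n_w=d(h+1)$ such that:

1. $\sigma_T(1)$ is the largest dimension of an $F$-nonnegative space of length $T$;
2. every $F$-nonnegative space $\mathcal V$ of infinite signals gives a $1$-silent space $\mathcal N$ with $\dim\mathcal N_T=\dim\mathcal V_T$ for all $T$.

The computation can be done in polynomial time. Alternatively, the number of outputs can be bounded in terms of $d$ and $h$ alone.

*Proof.* Write $w_t=(v_t,f_t)\in\mathbb R^d\times\mathbb R^{dh}$, $\bar v_t=(v_{t-1},\dots,v_{t-h})$ and $\varepsilon_t=f_t-g\bar v_t$. The expression
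$$\Theta(w_t,\bar v_t)=F_t(v)-F_{t-1}(v)-|\varepsilon_t|^2$$
is a quadratic form that does not depend on $t$. For a large integer $g$, the form $\Theta(0,\cdot)$ is negative definite. By a Schur complement, $|w_t|^2-\Theta/c^2$ is then positive definite for a large integer $c$. Both integers can be chosen of polynomial bit size.

Completing squares writes this form as a positive rational combination of squares of rational linear forms. A coefficient $a/b=ab/b^2$ is a sum of four rational squares by Lagrange's theorem. In polynomial time, one can instead use at most two squares per binary digit of $ab$. Either way, we obtain a filter with $|(Xw)_t|^2=|w_t|^2-\Theta/c^2$. For $\gamma=1$, summation gives
$$c^2q_t(w)=F_t(v)-\sum_{\tau\le t}|\varepsilon_\tau|^2.$$
On a silent space, $w\mapsto v$ is therefore injective with $F$-nonnegative image. Conversely, setting $f_t=g\bar v_t$ lifts an $F$-nonnegative space causally to a silent space. ∎

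## IV. FROM ENCODERS TO COMPUTATIONS

We now build plants for which an encoder that saves one message per step must follow a prescribed nonlinear recurrence.

### A. Gate systems

**Definition 2.** A *gate system* is a list of $p\ge1$ equations
$$a_i(y_t)\,b_i(y_{t+1})=c_i(y_{t+1}),\qquad i=1,\dots,p,$$
where $a_i,b_i,c_i$ are rational affine functions on $\mathbb R^m$. An *orbit* is a finite or infinite sequence satisfying them. A *unit orbit* stays in the closed unit ball. A *$\delta$-orbit* satisfies each equation up to an error $\delta$.

We extend each affine function $a$ to a linear function of $v=(s,y)\in\mathbb R\times\mathbb R^m$ by $a(1,y)=a(y)$.

Gate systems express any list of equations of the two forms
$$a(z_t)b(z_t)=c(z_t),\qquad a(z_t)=c(z_{t+1}),\tag{4}$$
with $a,b,c$ affine. Take $y=(z,z^-)$, impose $z_t=z^-_{t+1}$, and replace the first form by $a(z_t)b(z^-_{t+1})=c(z^-_{t+1})$. An orbit of length $L$ gives a solution of (4) of length $L-1$, and an infinite orbit gives an infinite solution. Conversely, infinite solutions obeying a known bound give unit orbits after the variables are rescaled.

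**Lemma 3.** Let $\mathcal V$ be a space of signals of length $T$ whose samples have a distinguished scalar coordinate $s$. Suppose that, on $\mathcal V$, the conditions $v_0=\dots=v_{t-1}=0$ and $s_t=0$ imply $v_t=0$. If $\dim\mathcal V>T-\lfloor T/M\rfloor$, there is an interval $I$ of $M$ times with the following property. For every $\tau\in I$, some $v^\tau\in\mathcal V$ vanishes before $\tau$, has $s_\tau=1$, and has $s_t=0$ at all later $t\in I$.

*Proof.* Consider the subspace of signals that vanish before $t$. Its dimension drops by zero or one when $t$ is replaced by $t+1$. Fewer than $\lfloor T/M\rfloor$ times have no drop, so some $M$ consecutive times all have one. At each of them starts a signal with $s=1$. Subtracting multiples of the later signals gives $v^\tau$. ∎

**Lemma 4.** From a gate system one can compute a plant $\Pi(X)$ such that, with $k=n_w-1$:

1. if there is an infinite unit orbit, some controller with gain $1$ sends $n_x$ messages at time $0$ and $k$ at each later time;
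2. if there is no unit orbit of length $L$, then $r_{T+1}(1)\ge kT+\lfloor T/(L+p)\rfloor$ for all $T$.

The number $k$ depends only on $m$ and $p$. The plant can be computed in polynomial time or, alternatively, with $n_x$ bounded in terms of $m$ and $p$.

*Proof.* For $v=(s,y)$, put $\beta_i(v,v')=a_i(v)b_i(v')-s\,c_i(v')$. Apply Lemma 2 to
$$F_t(v)=s_t^2-|y_t|^2+\sum_{i=1}^p\beta_i(v_{t-i-1},v_{t-i}).$$

Let $(\eta_t)$ be an infinite unit orbit. On the signals $v_t=s_t(1,\eta_t)$, with $s$ arbitrary, all bilinear terms vanish and $F_t\ge0$. Their truncations to length $T$ form a space of dimension $T$. Lemmas 1 and 2 give claim 1.

For claim 2, suppose that an $F$-nonnegative space has dimension greater than $T-\lfloor T/(L+p)\rfloor$. If a signal in it vanishes before $t$, then $|y_t|\le|s_t|$. Thus Lemma 3 applies with $M=L+p$, and $v^\tau_\tau=(1,\eta_\tau)$ with $|\eta_\tau|\le1$.

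We claim that $v^\tau_t=0$ for all $t\in I$ with $t>\tau$. By induction, the only nonzero sample before $t$ is at $\tau$. Each bilinear term of $F_t$ involves two distinct earlier samples, so it vanishes. Hence $0\le F_t=-|y_t|^2$, as claimed.

Now let $\tau$ be one of the first $L-1$ times of $I$. For each $i$, the time $\tau+1+i$ lies in $I$, and
$$0\le F_{\tau+1+i}(v^\tau\pm v^{\tau+1})=\pm\beta_i\big((1,\eta_\tau),(1,\eta_{\tau+1})\big).$$
The first $L$ vectors $\eta_\tau$ therefore form a unit orbit, a contradiction. Lemmas 1 and 2 give claim 2. ∎

### B. Undecidability

A Turing machine is *immortal* if it runs forever from some configuration, where the state and the entire two-way infinite tape are arbitrary. Hooper [14] proved that immortality is undecidable. To keep the dimension bounded, we store the transition table in the digits of a few coefficients.

**Lemma 5.** From a Turing machine one can compute a gate system, with $m$ and $p$ independent of the machine, that has an infinite unit orbit if and only if the machine is immortal.

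*Proof.* **Two stacks.** Pad the alphabet to a power of two with symbols on which the machine halts. This does not affect immortality. Store the tape in binary on two stacks. There are eight operations: push or pop a specified bit on a specified stack.

Build a finite directed graph whose edges are labeled by operations. It has a vertex for each machine state, from which a tree of pops reads the scanned symbol. Each non-halting leaf leads to the next state through the finitely many pushes and pops that write and move. Every cycle meets a state vertex. The machine is thus immortal exactly when some infinite walk can be executed from some infinite stack contents.

**Registers.** Let the graph have $E$ edges, and name its vertices by binary words of length $\ell$. Form ten words, each with one block of length $\ell$ per edge. One lists the sources and one lists the targets. For each operation $o$, a marker word has a $1$ at the start of the blocks of the edges labeled $o$, and zeros elsewhere.

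Encode a word $\omega$ by $\langle\omega\rangle=\sum_{i\ge1}2\omega_i3^{-i}$. Pushing a bit $b$ is the map $z\mapsto(z+2b)/3$ on $[0,1]$, and popping $b$ is its inverse. The two pushes have disjoint ranges. Two finite words of length at least $\ell$ share their first $\ell$ bits exactly when their codes differ by at most $3^{-\ell}$.

Use fourteen registers in $[0,1]$: two stacks, ten tables, a current vertex, and a clock. Allow the following moves, which leave unmentioned registers unchanged.

- *Scan.* Pop one bit from every table and add $1/(E\ell)$ to the clock.
- *Fire $o$.* This requires the marker table of $o$ to be at least $2/3$, and the source table to be within $3^{-\ell}$ of the vertex register. Perform $o$ and copy the target table to the vertex register. Then reload the tables with the codes of the ten words and reset the clock to zero.

An executable infinite walk gives an infinite sequence of moves: to traverse edge $j$, scan $(j-1)\ell$ times and fire.

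Conversely, take an infinite sequence of moves from arbitrary register values. The clock forces infinitely many firings. After the first, the tables always encode aligned suffixes of the ten words. Each later firing therefore occurs at the start of the block of an edge with the correct label. From the third firing on, the source of that edge is the target of the previous one. We obtain an infinite walk.

Since the pushes are injective with disjoint ranges, a pop that matches an earlier push reads the bit that was pushed. The unmatched pops specify initial stack contents from which the walk is executable.

**Equations.** The pairs $(z,z^+)$ related by a move form a union of $2^{10}+8$ polyhedra in $[0,1]^{28}$. Only the coefficients of their inequalities depend on the machine. For each polyhedron $P$, add a variable $\pi_P$, with $\pi_P^2=\pi_P$ and $\sum_P\pi_P=1$. For each inequality $g\ge0$ of $P$, add variables $\kappa,\lambda$ with
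$$\pi_P\,g(z,z^+)=\kappa,\qquad\lambda^2=\kappa.$$
Finally, impose $z^+_t=z_{t+1}$. This is a system (4) of fixed size. Its solutions describe exactly the sequences of moves, and they obey a computable bound. ∎

We can now state the first main result.

**Theorem 1.** There are absolute constants $n_0$ and $k_0$ such that no algorithm decides whether $\rho(1)\le k_0$, given a rational plant with $n_x\le n_0$ and $A$ nilpotent. The same holds for the existence of a controller with gain $1$ that sends at most $k_0$ messages at each time $t\ge1$.

*Proof.* Combine Lemma 5 with the bounded-order version of Lemma 4, and set $k_0=k$. If the machine is immortal, the required controller exists and $\rho(1)\le k_0$. Otherwise, compactness of the unit ball gives an $L$ for which there is no unit orbit of length $L$. Then $\rho(1)\ge k_0+1/(L+p)$. ∎

**Theorem 2.** Given a rational plant, a rational $\gamma$, an integer $r$, and a horizon $T$ in unary, deciding whether $r_T(\gamma)\le r$ is $\exists\mathbb R$-complete.

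*Proof.* By [1, Theorem 1], $r_T(\gamma)$ is the least rank of a system response $\Phi_u$, subject to affine constraints and the norm bound (3). A rank bound can be written as a matrix factorization. The norm bound says that a matrix quadratic in the responses equals $W^\top W$ for some $W$. This proves membership.

For hardness, it is $\exists\mathbb R$-complete to decide whether equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ have a solution in $[1/2,2]^n$ [18]. Express the range constraints as $\lambda_i^2=z_i-1/2$ and $\mu_i^2=2-z_i$. We obtain a system (4) with no links between times. Its gate system has an infinite unit orbit if the equations are solvable, and no orbit of length $2$ otherwise.

Apply Lemma 4 with $M=p+2$, and take
$$T=(n_x+k+1)M,\qquad r=n_x+k(T+1).\tag{5}$$
Then $r_{T+1}(1)\le r$ in the first case, and $r_{T+1}(1)\ge r+1$ in the second. ∎

### C. Robustness to a tolerance on the gain

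Lemma 4 relies on the gain bound being exact. The next construction tolerates any prescribed factor. For each gate, one necessary message supplies side information that makes a second output predictable when the gate equation holds.

**Lemma 6.** From a gate system, an integer $\Gamma\ge1$ in binary, and a rational $\delta\in(0,1]$, one can compute in polynomial time a plant $\Pi(X)$ such that, with $k=n_w-1$:

1. if there is an infinite unit orbit, some controller with gain $1$ sends $n_x$ messages at time $0$ and $k$ at each later time;
2. if there is no $\delta$-orbit of length $L$, then $r_{T+1}(\Gamma)\ge kT+\lfloor T/(L+2p)\rfloor$ for all $T$.

*Proof.* Divide $a_i,b_i$ by a large integer, and $c_i,\delta$ by its square, so that all the linear forms have norm at most $1/2$. Set
$$G=2\Gamma,\qquad\theta=\lceil20pG^3/\delta\rceil,\qquad g_j=\theta^{j^2}\quad(0\le j\le2p).$$
These numbers have polynomial bit size, and
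$$g_{t-1}\le g_t/\theta,\qquad g_jg_{t-j}\le g_t/\theta^2\quad(0<j<t).$$

Write $w_t=(s_t,\tilde y_t,f_t)\in\mathbb R\times\mathbb R^m\times\mathbb R^p$ and $v_t=(s_t,G\tilde y_t)$. Define $S_t,Z_t\in\mathbb R^p$ and the filter by
$$\begin{aligned}
S^i_t&=g_{2i}\,s_{t-2i}-g_{2i-1}\,b_i(v_{t-2i+1}),\\
Z^i_t&=g_{2i}\,a_i(v_{t-2i})-g_{2i-1}\,c_i(v_{t-2i+1}),\\
(Xw)_t&=\big(G\tilde y_t,\ G(f_t-S_t),\ Z_t\big).
\end{aligned}$$

For claim 1, index the unit orbit as $\eta_{-1},\eta_0,\dots$. Consider the signals with $v_t=s_t(1,\eta_t)$ and $f_t=S_t$. If $t-2i\ge-1$, the gate equation gives $Z^i_t=a_i(\eta_{t-2i})S^i_t$. Otherwise, $Z^i_t=S^i_t=0$. Thus
$$|(Xw)_t|^2\le s_t^2+|f_t|^2\le|w_t|^2,$$
and Lemma 1 applies.

For claim 2, suppose that a $\Gamma$-silent space has dimension greater than $T-\lfloor T/(L+2p)\rfloor$. For a signal in it, put $E_t=(\sum_{\tau\le t}|w_\tau|^2)^{1/2}$. Then $|v_t|\le GE_t$. Silence gives $|(Xw)_t|\le\Gamma E_t$, so $|(\tilde y_t,f_t-S_t)|\le E_t/2$. Consequently,
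$$E_t\le2\big(E_{t-1}+|s_t|+|S_t|\big),\qquad|Z_t|\le\Gamma E_t.\tag{6}$$

The first inequality verifies the hypothesis of Lemma 3. We obtain an interval $I$ of length $L+2p$ and signals $w^\tau$, $\tau\in I$. Their leading $v$-samples $(1,\eta_\tau)$ have norm at most $2G$. Fix one of the first $L-1$ times of $I$, and relabel it as $0$.

We show by induction that $w^0$ satisfies
$$E_t\le5Gg_t,\qquad0\le t\le2p.\tag{7}$$
By (6), $E_0\le2$. For $t\ge1$, the sample $v_{t-j}$ contributes at most $g_j|v_{t-j}|$ in norm to each of $S_t$ and $Z_t$. All samples after the leading one therefore contribute at most
$$\sum_{0<j<t}5G^2g_jg_{t-j}\le\frac{10pG^2}{\theta^2}\,g_t\le\frac{G}{2\theta}\,g_t.\tag{8}$$
Hence (6) gives $E_t\le(10G/\theta+4G+G/\theta)g_t\le5Gg_t$. The same bounds hold for $w^1$, delayed by one step.

For gate $i$, consider
$$w=\frac{b_i(\eta_1)}{g_{2i}}\,w^0+\frac1{g_{2i-1}}\,w^1,\qquad\text{where }|b_i(\eta_1)|\le G.$$
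At time $2i$, the two leading samples affect only the $i$-th components of $S$ and $Z$. They cancel in $S^i_{2i}$, and they contribute $a_i(\eta_0)b_i(\eta_1)-c_i(\eta_1)$ to $Z^i_{2i}$. By (8), all other contributions to either vector have total norm at most $G^2/\theta$.

By (7), $E_{2i-1}\le10G^2/\theta$. Since $s_{2i}=0$, (6) gives $E_{2i}\le22G^2/\theta$ and $|Z_{2i}|\le11G^3/\theta$. Therefore
$$|a_i(\eta_0)b_i(\eta_1)-c_i(\eta_1)|\le12G^3/\theta\le\delta.$$
The first $L$ vectors $\eta_\tau$ form a $\delta$-orbit, a contradiction. Lemma 1 gives claim 2. ∎

This leads to the second main result.

**Theorem 3.** For every integer $\Gamma\ge1$, and for rational plants with $A$ nilpotent:

1. given a plant and an integer $k$, it is PSPACE-hard to distinguish $\rho(1)\le k$ from $\rho(\Gamma)>k$;
2. given a plant, an integer $r$, and $T$ in unary, it is NP-hard to distinguish $r_T(1)\le r$ from $r_T(\Gamma)>r$.

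The reductions take time polynomial in the length of their input and in $\log\Gamma$.

*Proof.* A Boolean circuit can be written in the form (4), with $z_i^2=z_i$ for each wire and $z_iz_j=1-z_l$ for each NAND gate. Take $\delta=10^{-4}$. At every time of a $\delta$-orbit but the last, a wire $z$ and its copy $z^-$ at the next time satisfy
$$|z-z^-|\le\delta,\qquad|(z-1)z^-|\le\delta.$$
Thus $z$ is within $\delta+\sqrt\delta$ of $\{0,1\}$. After rounding, each circuit equation, and each equality between wires or constants, has an integer error smaller than $1$. A $\delta$-orbit of length $L$ therefore gives an exact Boolean solution of length $L-1$.

For claim 2, take a circuit satisfiability instance and require its output to be $1$. If it is satisfiable, there is an infinite unit orbit. Otherwise, there is no $\delta$-orbit of length $2$. Apply Lemma 6 and (5), with $M=2p+2$.

For claim 1, take a deterministic polynomial-space decider and an input word. Form a state from a configuration and a binary counter long enough to count all steps of the computation. A state with an accepting configuration is followed by the initial configuration with counter zero. Any other state advances the configuration and the counter, and has no successor if the counter is full. Rejecting and invalid configurations are left unchanged.

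Every infinite path must restart, so one exists exactly when the input is accepted. Otherwise, all paths have length less than some $L$. A polynomial-size circuit computes the successor and a flag for its existence. Require the flag to be $1$, and link the successor wires to the state wires at the next time. Lemma 6 gives $\rho(1)\le k$ for accepted inputs, and $\rho(\Gamma)\ge k+1/(L+1+2p)$ for rejected ones. ∎

## V. PERIODIC TRANSMISSION

In this section, we first solve Problem 2 exactly for one plant. We then bound the loss due to periodicity for general plants.

### A. A plant with no optimal periodic schedule

**Theorem 4.** There is a rational plant with $A$ nilpotent for which
$$\rho(1)=8-\frac{\arccos(3/5)}{\pi}.$$
This rate is attained and is transcendental. Every controller with gain $1$ and an eventually periodic schedule has a strictly larger rate.

*Proof.* Let $\alpha=\arccos(3/5)<\pi/2$. Since $2\cos\alpha=6/5$ is not an algebraic integer, $\alpha/\pi$ is irrational. Since $(-1)^{\alpha/\pi}=(3+4i)/5$ is algebraic, the Gelfond-Schneider theorem shows that $\alpha/\pi$ is transcendental. Eventually periodic schedules have rational rates, so it remains to compute $\rho(1)$ and attain it.

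For $v_t=(a_t,b_t)\in\mathbb R^2$, put
$$g_t=a_{t-1}-\tfrac65a_t+a_{t+1},\qquad F_{t+1}=(a_t+b_t)(g_t-b_t)+a_{t-1}b_{t-1}.$$
Lemma 2, with $d=2$ and $h=3$, gives a plant with $n_w=8$. Note that $F_0=0$.

**Lower bound.** In an $F$-nonnegative space of length $T\ge2$, impose $a_{T-1}=b_{T-1}=b_{T-2}=0$. This costs at most three dimensions. Regarding $a$ and $b$ as vectors in $\mathbb R^{T-1}$, we get
$$0\le\sum_{t=0}^{T-2}F_{t+1}=a^\top\big(J+\tfrac14J^2\big)a-\big|b-\tfrac12Ja\big|^2,$$
where $J$ is tridiagonal with diagonal $-6/5$ and off-diagonals $1$.

The eigenvalues of $J$ are $2\cos(\pi j/T)-2\cos\alpha$, $1\le j<T$, and all exceed $-4$. The displayed form thus has at most $\alpha T/\pi$ nonnegative eigenvalues. Hence $\sigma_T(1)\le\alpha T/\pi+3$, and Lemma 1 gives $\rho(1)\ge8-\alpha/\pi$.

**Upper bound.** The sequence $\varphi_t=\sin((t+1)\alpha)$ satisfies $\varphi_{t-1}-\frac65\varphi_t+\varphi_{t+1}=0$ and $\varphi_{-1}=0$. It is nonzero for $t\ge0$. Split these times into maximal runs of constant sign, each of length at least two.

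For arbitrary reals $c_0,c_1,\dots$, let $a_t=c_j\varphi_t$ on run $j$. Let $b_t=g_t$ at the last time of each run, and $b_t=0$ elsewhere. These signals form a linear space $\mathcal V$.

The residual $g$ vanishes except next to a change of sign. If $t$ ends run $j$, then
$$g_t=(c_{j+1}-c_j)\varphi_{t+1},\qquad g_{t+1}=(c_j-c_{j+1})\varphi_t.$$
It follows that $F_{t+1}=0$ and
$$F_{t+2}=a_{t+1}g_{t+1}+a_tg_t=-\varphi_t\varphi_{t+1}(c_{j+1}-c_j)^2\ge0.$$
All other values of $F$ are zero, so $\mathcal V$ is $F$-nonnegative. The first $T$ times meet $\lfloor\alpha T/\pi\rfloor+1$ runs, so $\dim\mathcal V_T\ge\alpha T/\pi$. Lemmas 1 and 2 give a controller with gain $1$ and rate at most $8-\alpha/\pi$. ∎

**Remark 1.** Theorems 1 and 4 also hold with $Q,R\succ0$. Give $\Pi(X)$ the stage cost
$$\kappa|\xi|^2-|C\xi|^2+2|\zeta|^2+2|u|^2,\qquad\kappa=\frac{\gamma^2-1}{h+1},$$
with an integer $\gamma\ge2$ such that $\kappa>\|C\|^2$. For finitely supported $w$, the total cost is
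$$(\gamma^2-1)\sum_t|w_t|^2+\sum_t|C\xi_t+2u_t|^2,$$
plus a term between $0$ and $\gamma^2|x_0|^2$. The proof of Lemma 1, with $2u$ in place of $u$, then relates infinite-horizon controllers with gain $\gamma$ to $1$-silent spaces. Dividing the cost by $\gamma^2$ restores the threshold $1$.

### B. Near-optimality of periodic controllers

Consider any plant, and put $\ell(x,u,w)=x^\top Qx+u^\top Ru-\gamma^2|w|^2$ and $\ell_t=\ell(x_t,u_t,w_t)$. Let $N_T$ be the least number of messages of a controller on the times $0,\dots,T-1$ such that, for some $0\preceq P\preceq\gamma^2I$,
$$\sum_{t<T}\ell_t+x_T^\top Px_T\le x_0^\top Px_0\qquad\text{for all }x_0,w.\tag{9}$$

**Theorem 5.** Suppose that $\rho(\gamma)<\infty$. For every $T\ge1$, there is a $T$-periodic controller with gain $\gamma$ and rate $N_T/T$, and
$$\rho(\gamma)\le\frac{N_T}{T}\le\rho(\gamma)+\frac{n_x}{T}.$$
For rational data and $\gamma$, the integer $N_T$ is computable. Hence $\rho(\gamma)$ can be computed to any accuracy.

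*Proof.* Repeating a block controller and summing (9) gives (3) for every horizon, by causality. This proves the first assertion and the left inequality. For given transmission times, the existence of a solution of (9) is decidable by Tarski's theorem. Thus $N_T$ is computable by enumeration once it is known to be finite. It remains to prove the right inequality.

**A storage function.** Set $V_0=0$ and
$$V_{j+1}(x)=\sup_w\min_u\big[\ell(x,u,w)+V_j(Ax+Bu+Dw)\big].$$
Every trajectory of every controller with gain $\gamma$ satisfies, for all $\tau$,
$$\sum_{t<\tau}\ell_t+V_j(x_\tau)\le\gamma^2|x_0|^2.\tag{10}$$
For $j=0$, this follows from (3). For the induction step, apply (10) at time $\tau+1$, bound the last two terms below by their minimum over $u_\tau$, and take the supremum over $w_\tau$.

Taking $\tau=0$ shows, along the induction, that the $V_j$ are finite nonnegative quadratic forms bounded by $\gamma^2|x|^2$. They increase to a form $V(x)=x^\top Px$, which also satisfies (10). With $x_0=0$ and $\tau=1$, we get $V(Dw)\le\gamma^2|w|^2$. Hence
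$$\phi(x,u,w)=\ell(x,u,w)+V(Ax+Bu+Dw)$$
is convex in $u$ and concave in $w$.

The $V_j$ vanish on $\ker P$, so for each $\epsilon>0$ we have $V_j\ge(1-\epsilon)V$ for large $j$. Inserting this in the recursion and letting $\epsilon\to0$ gives
$$\min_u\phi(x,u,w)\le V(x)\qquad\text{for all }x,w.\tag{11}$$

**Completion of squares.** Write
$$\psi(u,w)=\phi(0,u,w)=u^\top M_1u+2u^\top M_{12}w-w^\top M_2w,\qquad M_1,M_2\succeq0.$$
If $(u,w)$ is in the kernel of the Hessian of $\psi$, then $u^\top M_1u+w^\top M_2w=0$. Thus $(u,0)$ and $(0,w)$ are in the kernel as well.

Along these two directions, $\phi(x,\cdot,\cdot)$ is affine with constant slope. The first slope is zero because $\phi$ is bounded below in $u$, and the second is zero by (11). There is therefore a stationary point $(K_ux,K_wx)$, linear in $x$, and
$$\phi(x,u,w)=\hat V(x)+\psi(u-K_ux,\,w-K_wx)$$
for some quadratic form $\hat V$. By (11) at $w=K_wx$, we have $\hat V\le V$. Also, $V_{j+1}(x)\le\sup_w\phi(x,K_ux,w)=\hat V(x)$. So $\hat V=V$, and every trajectory of (1) satisfies
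$$\sum_{t<T}\ell_t+V(x_T)-V(x_0)=\sum_{t<T}\psi(u_t-K_ux_t,\,w_t-K_wx_t).\tag{12}$$

**Extraction of a block.** Take a controller with gain $\gamma$ and finite rate $\rho'$. Message counts are integers, so some block $[jT,(j+1)T)$ contains at most $T\rho'$ messages. Set $x_0$ and all disturbances before that block to zero. By (10), we obtain a block controller that satisfies (9) from the zero initial state.

For a general initial state, first send $x_0$, at a cost of $n_x$ messages. Both sides can then compute
$$x^*_t=(A+BK_u+DK_w)^tx_0.$$
Apply the block controller to $x_t-x^*_t$, and add $K_ux^*_t$ to its output. The deviation $(x-x^*,\,u-K_ux^*,\,w-K_wx^*)$ is a trajectory of the block controller from zero. It gives the same right side in (12) as $(x,u,w)$, so that side is nonpositive.

Thus (9) holds and $N_T\le T\rho'+n_x$. Taking the infimum over $\rho'$ finishes the proof. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

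For linear, time-triggered encoders and decoders, the minimal transmission rate can be approximated whenever it is finite, but no algorithm compares it exactly with an integer. It can be transcendental, in which case no periodic schedule attains it. The finite-horizon problem of [1] is $\exists\mathbb R$-complete. On both horizons, meeting a message budget remains hard under any prescribed multiplicative tolerance on the gain.

The constants in Theorem 1 are large, and the case of one message per step is not settled here. Theorem 3 does not exclude efficient algorithms that exceed the message budget by a constant factor. Nonlinear and event-triggered encoders are outside the scope of these results.
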